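# The Price of a Likelihood Oracle in Offline Learning of Predictive State Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Liang and Yang (2023) showed that a predictive state representation (PSR) can be learned offline through a maximum likelihood (MLE) oracle. Their bound depends on the coverage coefficient $C$ and the log-size $\beta$ of the model class. It also depends on the horizon $H$, the conditioning $\gamma$, the number $Q_A$ of core action sequences, and the least probability $\iota$ with which the behavior policy plays them. The last four parameters are statistically irrelevant, since $O(C\beta/\epsilon^2)$ trajectories always suffice. We prove that they are the price of the oracle. A learner that sees the class through an MLE oracle, and the behavior policy through logged propensities, needs
$$\tilde\Omega\left(\frac{C H Q_A\beta}{\iota\gamma^2\epsilon^2}\right)$$
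trajectories, even with exponentially many adaptive calls on data that it fabricates. We also give a one-call algorithm that attains this rate up to logarithms, the length of the core tests, and an additive term in the rank.

## 1 Introduction

Predictive state representations (Littman et al., 2001) describe a partially observable system by the probabilities of a few future events, called core tests. Well-conditioned PSRs can be learned from polynomially many episodes, but the first such guarantees required optimizing over confidence sets of models. Huang et al. (2023) replaced the confidence set by one likelihood fit and an explicit bonus. Their offline algorithm, PSR-LCB, competes to accuracy $\epsilon$ with any policy of coverage coefficient $C$ from
$$\tilde O\left(\Big(r+\frac{Q_A^2H}{\gamma^2}\Big)\frac{C^2Q_A^2H^4\,d\,r\,\beta}{\iota^2\gamma^4\epsilon^2}\right)\tag{1}$$
trajectories, where $r$ is the rank and $d$ the number of core tests.

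The factor $1/\iota$ asks the behavior policy to keep trying every action followed by every core action sequence, whether or not the target policy uses them. Pessimism is meant to remove such requirements, and a confidence set does remove this one (Proposition 1). This raises two questions.

*Q1: Can a better bonus, or cleverer use of the MLE oracle, remove $\iota$ and the PSR parameters from (1)?*

*Q2: If not, what is the best rate available through the oracle?*

**Main Contributions:**

- We answer Q1 negatively. Every oracle learner needs $\tilde\Omega(CHQ_A\beta/(\iota\gamma^2\epsilon^2))$ trajectories (Theorem 1). The learner has unlimited computation and may query the oracle on arbitrary weighted data. No complexity assumption is used.
- We obtain an exponential separation. On PSRs of constant rank, $O(H)$ trajectories suffice statistically, while oracle learners need $2^{\Omega(\sqrt H)}$ trajectories or calls (Corollary 1).
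- We answer Q2 for short core tests and moderate rank. One MLE call attains the lower bound up to logarithms, the test length, and an additive term (Theorem 2).
- Technically, we construct a small family of decoy models that outscores the true model on every query the learner can find. We also show that sparsifying seminorms yields a learnable family of bonuses, which removes $r$ and $d$ from the leading term.

## 2 Related Work

**Learning PSRs and POMDPs.** Online guarantees were given by Zhan et al. (2022), Liu et al. (2022) and Chen et al. (2022). We use the operator telescoping of these works and, following Huang et al. (2023), place the bonus on the estimated prediction features. Chen et al. (2023) proved online lower bounds using weakly revealing actions, a device we borrow. Zhang and Jiang (2025), Jajoo (2026) and Luo et al. (2026) proved lower bounds for off-policy evaluation under belief coverage. In those results the obstacle is missing information or restricted access to the target policy. Our instances are statistically easy, and the obstacle is access to the model class.

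**Offline learning with oracles.** Uehara and Sun (2022) analyzed pessimism over likelihood confidence sets, and Proposition 1 is their argument applied to trajectories. For low-rank MDPs, Uehara et al. (2021) gave a one-call algorithm whose bound involves the smallest action probability of the behavior policy. Wang et al. (2023) obtained oracle-efficient pessimism in contextual bandits with a known logging policy.

**Limits of oracles.** Separations between oracle-based and unrestricted learning are known for online learning (Hazan and Koren, 2016), online estimation (Foster et al., 2024) and exploration (Golowich et al., 2024; Rohatgi and Foster, 2025). We know of no earlier lower bound for offline learning through an MLE oracle.

## 3 Preliminaries

**Problem Setting.** The observation space $\mathcal O$ and action space $\mathcal A$ are finite. A history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$ and a future is $\omega_h=(o_{h+1},\dots,a_H)$. A model $\theta$ consists of kernels $\mathbb P_\theta(o_h|\tau_{h-1})$, whose product along $\tau_h$ is $\mathbb P_\theta(\tau_h)$. For a policy $\pi$, let $\pi(\tau_h)$ be the product of its action probabilities, and let $\mathbb P^\pi_\theta=\pi\cdot\mathbb P_\theta$.

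For a function $f$ of the trajectory, $V^\pi_{\theta,f}$ is its mean under $\mathbb P_\theta^\pi$. As in Huang et al. (2023), the reward $R(\tau_H)\in[0,1]$ is a known function of the whole trajectory.

The true model $\theta^*$ lies in a finite class $\Theta$ with $\log|\Theta|\le\beta$. The data are $K$ independent trajectories from $\mathbb P^{\pi^b}_{\theta^*}$. The coverage coefficient of $\pi$ is
$$C^\pi=\max\{\pi(\tau_H)/\pi^b(\tau_H):\mathbb P^\pi_{\theta^*}(\tau_H)>0\}.$$

**Predictive State Representations.** The core tests are known sets $\mathcal Q_h\subset(\mathcal O\times\mathcal A)^{\min\{m,H-h\}}$. The general definition of Huang et al. has $m=H$, and their POMDP application uses short tests. Let $\mathcal Q^A_h$ be the set of action sequences in $\mathcal Q_h$, and put $Q_A=\max_h|\mathcal Q_h^A|$ and $d=\max_h|\mathcal Q_h|$.

Let $\psi(\tau_h)=(\mathbb P_\theta(\tau_h,q))_{q\in\mathcal Q_h}$. The prediction feature is $\bar\psi(\tau_h)=\psi(\tau_h)/\mathbb P_\theta(\tau_h)$, or $0$ if the history is impossible. A PSR has matrices $\mathbf M_h(o,a)$ and vectors $\phi_h$, with $\phi_H=1$, such that
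$$\psi(\tau_h)=\mathbf M_h(o_h,a_h)\psi(\tau_{h-1}),\qquad \sum_o\phi_h^\top\mathbf M_h(o,a)=\phi_{h-1}^\top .$$
Write $\mathbf m(\omega_h)^\top=\mathbf M_H(o_H,a_H)\cdots\mathbf M_{h+1}(o_{h+1},a_{h+1})$. The rank is at most $r$ if the features at each step span at most $r$ dimensions.

**Assumption 1.** All models in $\Theta$ are PSRs of rank at most $r$ with a common $\psi_0$. For some $\gamma\le1$, each satisfies $\sum_{\omega_h}\pi(\omega_h|\tau_h)|\mathbf m(\omega_h)^\top v|\le\|v\|_1/\gamma$ for all $h,\pi,\tau_h,v$.

**Assumption 2.** Let $\mathcal Q^{\exp}_{h-1}=(\mathcal A\times\mathcal Q^A_h)\cup\mathcal Q^A_{h-1}$. For every history $\tau_{h-1}$ and every continuation $q$ whose action sequence lies in $\mathcal Q^{\exp}_{h-1}$, we have $\pi^b(q|\tau_{h-1})\ge\iota$.

**Definition 1 (Oracle learner).** A *query* assigns arbitrary weights $w(\tau,o)\ge0$ to pairs of a history and a next observation. The *MLE oracle* returns the full description of a maximizer over $\Theta$ of $\sum w(\tau,o)\log\mathbb P_\theta(o|\tau)$. Ties are broken by a fixed order on $\Theta$.

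An *oracle learner* knows the spaces, the core tests, $R$ and all numerical parameters. It receives the data together with the action distributions of $\pi^b$ along the logged trajectories. It makes at most $N$ adaptive queries and outputs a policy. It may randomize and compute without limit.

Queries include joint and conditional likelihoods of real, reweighted, spliced or invented trajectories.

**Notations.** We write $\mathtt D^2_{\mathtt H}(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$, $\mathtt D_\theta=\mathtt D^2_{\mathtt H}(\mathbb P^{\pi^b}_\theta,\mathbb P^{\pi^b}_{\theta^*})$ and $\beta_\delta=\beta+\log(3/\delta)$. Hats and stars mark quantities of $\hat\theta$ and $\theta^*$.

The following baseline needs neither assumption.

**Proposition 1.** Suppose the learner knows $\Theta$, or knows $\pi^b$ on all histories and may call the oracle once. Then it can output $\hat\pi$ such that, with probability at least $1-\delta$, every $\pi$ satisfies $V^\pi_{\theta^*,R}-V^{\hat\pi}_{\theta^*,R}\le\sqrt{32C^\pi\beta_\delta/K}$.

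## 4 A Lower Bound for Oracle Learners

### 4.1 Construction

The learner will face many contexts, each with a right and a wrong action. The true model records which is which, so we must keep the oracle from returning it.

Well-conditioning works against this, because the damage from a wrong action must be visible in the core tests. The learner knows the wrong actions on logged contexts, and could fabricate test outcomes that favor a model with such damage. We therefore make the visible effect of a wrong action a pseudorandom function of the context. It becomes a systematic loss only after the agent spells the context back to the environment.

We use integers $\ell,t,B,J$ and numbers $\rho,\kappa$ fixed in Appendix B. Let $\mathcal A=\{0,1,\mathsf{probe}\}$, $G=\mathbb F_2^2$, $\mathcal X=\mathbb F_{2^\ell}$ and $L=t\ell$. Define
$$\mathrm{code}(x)=(1,x,\dots,x^{t-1})\in\mathbb F_2^L,\qquad \chi(y)=4\cdot\mathbf 1\{y=0\}-1\quad(y\in G).$$

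**Episodes.** A hidden *token* is either quiet or loud, and has a value $z\in G$. A *component* consists of a key $s\in\mathbb F_2^L$, a sign $e_0\in\{\pm\}$, and a token distribution $\mu(x,a)$ for each *cell* $(x,a)\in\mathcal X\times\{0,1\}$. A cell is *null* if its token is quiet and uniform. The null component has only null cells. A model is a list of $J$ components.

While the agent plays $0$ or $1$, it passes through the following locations, which it observes.

1. *Entry.* This lasts $\ell$ steps. Then a uniform label $j\in[J]$ is drawn. It stays visible and selects the component in use.
2. *Rounds.* There are $B$ rounds. Each starts with a *decision* step, which shows a blank with probability $1/2$ and otherwise a uniform context $x\in\mathcal X$. Action $a$ draws a new token from $\mu(x,a)$, or a uniform quiet token after a blank. Then come $\ell$ *corridor* steps. After them the agent enters the vault with probability $\rho$. Otherwise the next round starts, or the episode stops if none remains.
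3. *Vault.* On entry, a loud token is replaced by a uniform quiet one. Let $h_0=\ell+B(\ell+1)$. For $1\le i\le L$, action $a$ at step $h_0+i$ adds $(s_ia,0)$ to the token. The episode stops after step $h_0+L+1$.

**Readings.** The action $\mathsf{probe}$ stops the episode. In the corridor or vault it first produces one more observation, the *reading*. In the vault the reading is $z$. In the corridor it is $(e,y)\in\{\pm\}\times G$, with probability
$$\tfrac18\big(1+\kappa\chi(y+z)\big)\ \text{ if quiet},\qquad \tfrac18\big(1+\mathbf 1\{e=e_0\}\chi(y+z)\big)\ \text{ if loud}.\tag{2}$$
A stopped episode, or a history that violates these rules, emits $\bot$ forever. Thus models differ only in the laws of their readings.

**Reward.** We set $R=1$ if the agent enters the vault from a round with context $x$, plays $\mathrm{code}(x)$ at steps $h_0+1,\dots,h_0+L$, then probes, and the first bit of the reading is $1$. Otherwise $R=0$.

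**Needles.** Draw $g:\mathcal X\to\{0,1\}$, $\xi:\mathcal X\to\mathbb F_2$ and $s$ independently and uniformly, and put
$$\sigma(x)=(\langle s,\mathrm{code}(x)\rangle,\ \xi(x)).$$
Any $t$ distinct codewords are linearly independent by Vandermonde's determinant. So the values $\sigma(x)$ are uniform and $t$-wise independent.

The *needle* is the component with key $s$ and sign $+$ in which each right cell $(x,g(x))$ is null, and each wrong cell $(x,1-g(x))$ gives the quiet token $\sigma(x)$. Spelling $\mathrm{code}(x)$ cancels the first bit of $\sigma(x)$. A visit to the vault is therefore worth $1/2$ after a right action and $0$ after a wrong one.

**Decoys.** Let $n_0=2^{18}t$. The set $\Theta_0$ of *decoys* contains every component with at most $n_0+t$ non-null cells, each of one of two forms:

- a fixed quiet token;
- a fixed loud token with probability $\lambda\in\{2^{-3},\dots,2^{-\ell}\}$, and a uniform quiet token otherwise.

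With independent needles $\nu_1,\dots,\nu_J$, we set
$$\theta^*=(\nu_1,\dots,\nu_J),\qquad\Theta=\prod_{j}(\Theta_0\cup\{\nu_j\}).$$
The order on $\Theta$ is lexicographic, with $\Theta_0$ in a fixed order and the needle last.

**Core tests.** For $h<H/2$, fix $Q_A$ action sequences that start with $\mathsf{probe}$. Pair each with every observation sequence $(o,o',\bot,\dots,\bot)$ in which $o$ shows no context and $o'$ is a reading or $\bot$. All observations after step $H/2$ will be $\bot$. For $h\ge H/2$ we use the single test that probes and sees $\bot$ throughout.

**Behavior policy.** Let $\pi^*$ play the right action on each context, spell the code in the vault and then probe, and play $0$ at all other steps.

The policy $\pi^b$ follows a plan. The initial plan is $\pi^*$ with probability $2/C$, and "always probe" otherwise. Before each action $a_h$, an independent *interruption* occurs with probability $p=8Q_A\iota$. It replaces the plan by a uniform element of $\mathcal Q^{\exp}_{h-1}$, followed by probes.

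### 4.2 Theoretical Results

**Theorem 1.** There is an absolute constant $c>0$ such that the following holds. Let $C\ge2$, $\gamma\le1/2$, $\epsilon\le1/400$, $\iota\le1/(16HQ_A)$ and $2+\log_3Q_A\le m\le H$. Put
$$K_0=\frac{CHQ_A\beta}{\iota\gamma^2\epsilon^2},\qquad\ell=\lceil\log_2(100HK_0)\rceil,$$
and suppose $\ell\le c\min\{H,\beta\}$. Consider any oracle learner with
$$K\le cK_0/\ell^2,\qquad N\le\exp(c\min\{H,\beta\}/\ell).$$
There is an instance satisfying Assumptions 1 and 2, with $|\mathcal A|=3$, $\log|\Theta|\le\beta$, $r=O(1+\beta/H)$, $d=O(rQ_A)$, and an optimal policy $\pi^*$ with $C^{\pi^*}\le C$, on which
$$\Pr\big(V^{\pi^*}_{\theta^*,R}-V^{\hat\pi}_{\theta^*,R}>\epsilon\big)\ge1/4 .$$

Two points deserve emphasis. **First,** by Proposition 1 the entire factor $HQ_A/(\iota\gamma^2)$ is due to the form of access. It disappears if either the class or the behavior policy is fully known. **Second,** for $\beta\le H$ the rank is constant and $d=O(Q_A)$. So $\iota$ and $\gamma$ cannot be traded for higher powers of $r$ or $d$.

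*Proof Sketch of Theorem 1.* **(a)** All models in $\Theta$ are well-conditioned, because a token affects the reward only with probability $\rho$ and a probe sees it with strength $\kappa$. **(b)** On any query independent of $\sigma$, some decoy scores at least as well as the needle, except with probability $2^{1-t}$. **(c)** The data carry at most $t/100$ nats about each $\sigma$, too little to overcome this probability. So the oracle withholds most needles, and the learner must guess their $g$ on new contexts. Appendix B has the full proof.

Take $C=2$, $\gamma=1/2$, $Q_A=1$, $\beta=H$, $\epsilon=1/400$ and $\iota=2^{-\sqrt H}$. Then $\ell=\Theta(\sqrt H)$, and we obtain the following.

**Corollary 1.** There are offline PSR problems with $r,d,|\mathcal A|,1/\gamma,C,1/\epsilon$ all bounded by constants, which are learnable from $O(H)$ trajectories when $\Theta$ is known, but on which every oracle learner that succeeds with probability above $3/4$ needs $\max\{K,N\}\ge2^{\Omega(\sqrt H)}$.

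**Remark 1 (PSR-LCB).** PSR-LCB evaluates $\pi^b$ only on logged trajectories. It uses $\Theta$ only to pick any near-maximizer of the likelihood under which logged prefixes have probability at least $p_{\min}\le\delta/(KH(|\mathcal O||\mathcal A|)^H)$. In our class, every nonzero likelihood ratio to the null model lies in $[2/3,4]$. Hence the plain MLE gives each logged trajectory at least one sixth of its true probability. It is therefore a valid pick except with probability $6\delta/H$, and with this pick PSR-LCB is an oracle learner with $N=1$.

## 5 A Nearly Matching Algorithm

### 5.1 Algorithm

An elliptical bonus bounds every plausible model error at once, which costs powers of the rank. We instead keep a family of candidate bonuses, and charge each policy only for the worst single candidate.

**Model estimation.** Split the data into halves $\mathcal D_1$ and $\mathcal D_2$. Let $\hat\theta$ be the MLE on $\mathcal D_1$. At each step $h$, choose a maximum-volume basis among the features of $\hat\theta$ (Awerbuch and Kleinberg, 2004), and pad it with zero columns to an $r$-column matrix $\hat X_h$. By Cramer's rule,
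$$\bar{\hat\psi}(\tau_h)=\hat X_h\hat u(\tau_h),\qquad\hat u(\tau_h)\in[-1,1]^r .$$

**Candidate bonuses.** Let $k=O(r\log^4(2r))$ be the sparsity in Lemma 8 for dimension $2r$. The finite family $\mathcal B$ consists of the functions
$$b(\tau_H)=\min\Big\{1,\ \frac1K+\sum_{h=1}^H\ \min_{v\in[-1,1]^r}\sum_{i=1}^k\max_{a\in\mathcal A}\big\|W_{h,i,a}(\hat u(\tau_{h-1}),v)\big\|_1\Big\}.$$
Here each $W_{h,i,a}$ is a $k\times2r$ matrix whose entries are multiples of $1/(2rk^2HK)$ of absolute value at most $8Q_A/\gamma$. Thus $\log|\mathcal B|=\tilde O(H|\mathcal A|r^3)$.

**Output policy design.** For a large absolute constant $c_0$, let
$$\zeta=\frac{c_0}K\Big(\frac{mHQ_A\beta_\delta}{\iota\gamma^2}+\log\frac{3|\mathcal B|}\delta\Big).$$
Let $\hat{\mathcal B}$ contain those $b\in\mathcal B$ for which the average of $b^2$ over $\mathcal D_2$ is at most $\zeta$. Output
$$\hat\pi\in\arg\max_\pi\Big\{V^\pi_{\hat\theta,R}-2\max_{b\in\hat{\mathcal B}}V^\pi_{\hat\theta,b}\Big\}.$$

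**Remark 2 (Computation).** The algorithm calls the oracle once and uses no propensities. Its last step does not involve $\Theta$, but we do not claim that it runs in polynomial time.

### 5.2 Theoretical Results

**Theorem 2.** Under Assumptions 1 and 2, with probability at least $1-\delta$, every policy $\pi$ satisfies
$$V^\pi_{\theta^*,R}-V^{\hat\pi}_{\theta^*,R}\le\tilde O\left(\sqrt{\frac{C^\pi H}{K}\Big(\frac{mQ_A\beta_\delta}{\iota\gamma^2}+|\mathcal A|r^3\Big)}\right).$$

Since $m\le H$, $|\mathcal A|\le1/\iota$ and we may take $r\le d$, this is never worse than (1) for finite classes, up to logarithms.

On the instances of Theorem 1, the first term dominates whenever $\beta\le H^2$. The two theorems then match up to $m$ and logarithms. In particular, they determine the optimal rate up to logarithms for tests of logarithmic length. For full-length tests a factor $H$ remains between them.

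## 6 Conclusion

Offline PSR learning through an MLE oracle costs a factor $HQ_A/(\iota\gamma^2)$ more than unrestricted learning. This is sharp up to logarithms for short tests and moderate rank. Avoiding the cost requires knowing the behavior policy away from the data, or optimizing something other than a likelihood over the class. We leave open whether the factor $m$ in Theorem 2 is needed, and whether Theorem 1 persists for rewards that are sums of per-step terms.

# Supplementary Materials

## A General MLE Analysis

Let $\mathcal L(\theta)$ be the log-likelihood of $n$ logged trajectories. Then $\mathbb E\,e^{(\mathcal L(\theta)-\mathcal L(\theta^*))/2}=(1-\mathtt D_\theta)^n$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,
$$n\mathtt D_\theta\le\tfrac12\big(\mathcal L(\theta^*)-\mathcal L(\theta)\big)+\beta_\delta\qquad\text{for all }\theta\in\Theta.\tag{3}$$

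Next, let $\theta$ be any model and let $f$ take values in $[0,1]$. The inequality $(P-P')_+\le2\sqrt P\,|\sqrt P-\sqrt{P'}|$ and Cauchy–Schwarz give
$$|V^\pi_{\theta,f}-V^\pi_{\theta^*,f}|\le\sum_{\tau_H}\pi(\tau_H)\big(\mathbb P_{\theta^*}(\tau_H)-\mathbb P_\theta(\tau_H)\big)_+\le\sqrt{8C^\pi\mathtt D_\theta}.\tag{4}$$

**Proof of Proposition 1.** If $\Theta$ is known, let $\mathcal S=\{\theta\in\Theta:\mathcal L(\theta)\ge\max\mathcal L-2\beta_\delta\}$. If $\pi^b$ is known, let $\mathcal S$ contain all models, in $\Theta$ or not, within squared Hellinger distance $\beta_\delta/K$ of the MLE under $\pi^b$.

In both cases (3) gives $\theta^*\in\mathcal S$ and $\mathtt D_\theta\le4\beta_\delta/K$ on $\mathcal S$. Let $\hat\pi$ maximize $\min_{\theta\in\mathcal S}V^\pi_{\theta,R}$. Its loss against $\pi$ is at most $V^\pi_{\theta^*,R}-\min_{\theta\in\mathcal S}V^\pi_{\theta,R}$, and (4) applies. ∎

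## B Proof of Theorem 1

Counting keys, signs and non-null cells gives
$$|\Theta_0|\le2^{L+1}(1+8\ell2^\ell)^{n_0+t}.$$
So $\log(|\Theta_0|+1)\le c_1t\ell$ for an absolute constant $c_1\ge8$. Let $t$ be the largest even integer at most $\min\{H,\beta\}/(c_1\ell)$, and set
$$J=\Big\lfloor\frac\beta{c_1t\ell}\Big\rfloor,\qquad B=\Big\lfloor\frac H{4(\ell+1)}\Big\rfloor,\qquad\rho=\frac{32\epsilon}B,\qquad\kappa=\frac{8\rho\gamma}{Q_A}.$$

Then $\log|\Theta|\le\beta$ and $1\le J=O(1+\beta/H)$. For small enough $c$, the hypotheses also give
$$t\ge100,\qquad N\le2^{t/2-1},\qquad h_0+L+2\le H/2,\qquad KH\le|\mathcal X|/100,$$
$$p\le\frac1{2H},\qquad\kappa\le\frac13,\qquad2^{-\ell}\le\min\Big\{\frac1C,\ \frac{\kappa^2}{2^{16}}\Big\}.$$
The last inequality uses $K_0\ge HQ_A^2/(\gamma\epsilon)^2$.

### B.1 Step 1: The Instance Is Admissible

**Lemma 1.** Every model of Section 4.1 satisfies Assumption 1, with $r=O(J)$ and $d=O(JQ_A)$.

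**Proof.** The vector $\psi_0$ concerns only the entry, so it is common to all models. Steps $h\ge H/2$ are trivial, so fix $h<H/2$.

Just before emitting $o_{h+1}$, the environment is in one of $O(J)$ states: entry, stopped, a pending reading, a labeled decision step with its context not yet drawn, or a labeled corridor or vault step with a token. Let $F_\varsigma(\omega_h)$ be the probability of a future from state $\varsigma$. The conditional law of the future is a mixture of the $F_\varsigma$, which bounds the rank. The bound on $d$ is immediate.

For $v\in\mathbb R^{\mathcal Q_h}$, let $\bar v(o,o')$ be its average over the $Q_A$ action sequences, so that $\|\bar v\|_1\le\|v\|_1/Q_A$. We define a function $\Gamma_hv$ on futures as a sum of three kinds of terms.

(i) Under a probe, each entry, stopped, pending or vault state $\varsigma$ produces its own deterministic pair $(o,o')$. It contributes $\bar v(o,o')F_\varsigma$.

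(ii) The decision state $\varsigma$ with label $j$ contributes $2\bar v(\text{blank}_j,\bot)F_\varsigma$.

(iii) For the corridor with label $j$, let $\alpha(e,y)=\bar v(\text{corridor}_j,(e,y))$. Let $\Sigma$ be the sum of $\alpha$, and let $\alpha^\circ$ be $\alpha(-e_0,\cdot)$ minus its mean. The contribution $F^\alpha$ gives weight $\alpha(e,y)$ to each legal future that probes in this corridor and reads $(e,y)$. On futures that finish the corridor without probing, it continues as
$$(1-\rho)\,\Sigma\,F_{\rm next}+\rho\sum_{z\in G}\Big(\frac\Sigma4+\frac2\kappa\alpha^\circ(z)\Big)F_{{\rm vault},z},$$
where "next" is the following decision state or the stopped state.

Suppose $\alpha$ is the reading law (2) of a token. Then the last bracket is the indicator of the token's value if it is quiet, and $1/4$ if it is loud. So $F^\alpha$ is exactly that token's law of the future. Also, the test values of $F^\alpha$ are $\alpha$. Hence $\Gamma_h$ reconstructs every $F_\varsigma$ and every $F^\alpha$ from its test values.

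Fixing the first observation and action of such a function leaves a linear combination of such functions at step $h+1$. Define $\mathbf M_{h+1}(o,a)v$ to be the test values of $(\Gamma_hv)(o,a,\cdot)$. It follows that these matrices update $\psi$ correctly and that $\mathbf m(\omega_h)^\top v=(\Gamma_hv)(\omega_h)$. The total mass of $\Gamma_hv$ is the same under every policy, and defines $\phi_h^\top v$.

Finally, $\|\alpha^\circ\|_1\le2\|\alpha\|_1$. So under any policy the absolute mass of $F^\alpha$ is at most $(1+4\rho/\kappa)\|\alpha\|_1$. The terms use disjoint coordinates of $\bar v$, so the absolute mass of $\Gamma_hv$ is at most
$$\max\Big\{2,\ 1+\frac{Q_A}{2\gamma}\Big\}\|\bar v\|_1\le\frac{\|v\|_1}\gamma.\qquad∎$$

**Lemma 2.** Assumption 2 holds and $C^{\pi^*}\le C$. If $\theta^{(j)}$ is $\theta^*$ with its $j$-th component made null, then $K\cdot\mathrm{KL}(\mathbb P^{\pi^b}_{\theta^*}\|\mathbb P^{\pi^b}_{\theta^{(j)}})\le t/100$.

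**Proof.** We have $|\mathcal Q^{\exp}_{h-1}|\le4Q_A$ and $(1-p)^H\ge1/2$. After any history, a given sequence is installed and never interrupted with probability at least $p/(8Q_A)=\iota$. The plan $\pi^*$ is chosen and never interrupted with probability at least $1/C$. This proves the first two claims.

Every plan other than $\pi^*$ probes by its second step, and "always probe" does so at once. So when $\pi^*$ is not in force, the episode survives a step only if that step has an interruption.

The agent therefore passes the entry with probability at most $2/C+p^\ell\le3/C$. In a given round, it takes a wrong action under label $j$ with probability at most $3p/(CJ)$. Reaching the vault from that round needs $\ell$ more interruptions.

The two models differ only in readings of tokens drawn by such wrong actions. A corridor reading has divergence at most its chi-square divergence, which is $3\kappa^2$. A vault reading has divergence $\log4$, and $p^\ell\log4\le\kappa^2$. By the chain rule,
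$$K\cdot\mathrm{KL}\le\frac{12KBp\kappa^2}{CJ}=O\Big(\frac K{K_0}\cdot\frac HB\cdot\frac\beta J\Big)=O\Big(\frac{K\ell^2t}{K_0}\Big).$$
This is at most $t/100$ for small $c$. ∎

### B.2 Step 2: A Decoy Answers Every Query

Fix a label $j$ and a query. The *gain* of a component is its weighted log-likelihood on the legal readings with label $j$, minus that of the null component. Attribute each reading to the cell of the last decision before it. The gain is then a sum over cells. Null cells and blanks contribute zero, whatever the key and sign.

**Lemma 3.** Fix the query and $g$. With probability at least $1-2^{1-t}$ over $(s,\xi)$, some decoy has gain at least that of the needle.

**Proof.** Only wrong cells matter, and we identify them with their contexts. Let $T$ be the set of contexts whose wrong cell has positive weight on a vault reading. Under the needle, the second bit of that reading must equal $\xi(x)$. So if $|T|\ge t$, the needle's gain is $-\infty$ except with probability $2^{-t}$. Assume from now on that $|T|<t$.

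*The needle's gain on one cell.* For $x\notin T$, let $w_x(e,y)$ be the weight on the corridor reading $(e,y)$, and let $w_x$ be the total weight. Put
$$U_{x,e}(z)=\sum_yw_x(e,y)\chi(y+z),\qquad U_x=U_{x,+}+U_{x,-},\qquad u_x=\max_{e,z}U_{x,e}(z).$$
Each $U_{x,e}$ sums to zero over $G$. Hence $0\le u_x\le3w_x$ and $-6u_x\le U_x\le2u_x$.

We have $\log(1+a)\le a-a^2/4$ on $(-1,1]$, and $\chi^2\ge1$. So the needle's gain on $x$ satisfies
$$Z_x\le\kappa U_x(\sigma(x))-\kappa^2w_x/4.\tag{5}$$
Call $x\notin T$ *active* if $u_x>\kappa w_x/8$. Inactive contexts have $Z_x\le0$.

If at most $n_0$ contexts are active, take the decoy with key $s$ that copies the needle on them and on $T$, and is null elsewhere. Its gain is at least the needle's.

Otherwise, let $S$ be the $n_0$ active contexts with the largest scores $u_x^2/w_x$. Let $\Lambda$ be the least score in $S$, and let $W$ be the total weight of the remaining active contexts. None of these depends on $(s,\xi)$.

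*The needle gains little outside $S\cup T$.* The remaining active contexts satisfy $\sum(6u_x)^2\le36\Lambda W$. By (5) and Lemma 6, except with probability $2^{-t}$,
$$\sum_{x\notin S\cup T}Z_x\le12\kappa\sqrt{t\Lambda W}-\kappa^2W/4\le144\,t\Lambda.\tag{6}$$

*A loud token gains on each cell of $S$.* For $x\in S$, let $(e_x,z_x)$ attain $u_x$. Choose a power of two $\lambda$ in $(u_x/(36w_x),\,u_x/(18w_x)]$. Then $\kappa/288<\lambda\le1/6$, so $\lambda$ is an allowed mixing weight.

Use the loud token $z_x$ with probability $\lambda$, and suppose $e_0=e_x$. Since $\log(1+a)\ge a-a^2$ for $a\ge-1/2$, the gain on $x$ is
$$\sum_yw_x(e_x,y)\log\big(1+\lambda\chi(y+z_x)\big)\ge\lambda u_x-9\lambda^2w_x\ge\frac{u_x^2}{72w_x}\ge\frac\Lambda{72}.\tag{7}$$

*The decoy.* For each $x\in S$, fix $z'_x$ with $U_x(z'_x)\le0$. By Lemma 6, except with probability $2^{-t}$, at least $n_0/4-2\sqrt{tn_0}\ge n_0/8$ contexts in $S$ have $\sigma(x)=z'_x$. These have $Z_x\le0$. At least half of them share the same $e_x$. Call this subset $S'$, and take its common sign as $e_0$.

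Consider the decoy with key $s$ that uses the loud tokens on $S'$, copies the needle on $(S\cup T)\setminus S'$, and is null elsewhere. By (6) and (7), its gain is at least the needle's plus
$$\frac{n_0}{16}\cdot\frac\Lambda{72}-144\,t\Lambda\ge0.\qquad∎$$

### B.3 Step 3: The Oracle Withholds the Needle

Fix $j$. In the *censored run*, the learner has the same data and random seed, but $\nu_j$ is deleted from the $j$-th factor of $\Theta$. Let $E_j$ be the event that $\nu_j$ has strictly larger gain than every decoy on some query of the censored run.

If a query weights a pair that is impossible under the null model, all models score $-\infty$ and both oracles return the first model. For any other query, the maximization separates over labels. In both cases, the real and censored runs coincide outside $E_j$.

Let $\mathbf P$ be the joint law of the needles, data and seed. Let $\mathbf Q$ be the same law, except that the data come from $\theta^{(j)}$ under the same $\pi^b$. Under $\mathbf Q$, the censored queries and $g_j$ are jointly independent of $(s_j,\xi_j)$. Lemma 3 gives $\mathbf Q(E_j)\le N2^{1-t}\le2^{-t/2}$.

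By Lemma 2, $\mathrm{KL}(\mathbf P\|\mathbf Q)\le t/100$. Data processing on the indicator of $E_j$ then yields
$$\mathbf P(E_j)\le\frac{t/100+\log2}{(t/2)\log2}\le0.05.\tag{8}$$

### B.4 Completing the Proof

The value of $\pi^*$ is $V^*=\frac14(1-(1-\rho)^B)\ge4\epsilon$.

Let $q_\pi(j,x,a)$ be the probability that $\pi$ enters the vault with label $j$ from a round with context $x$ and action $a$. It is the same in all models, and $\sum_aq_\pi(j,x,a)\le2V^*/(J|\mathcal X|)$. The expected reward that $\pi$ collects under label $j$ satisfies
$$V_j(\pi)\le\frac12\sum_xq_\pi(j,x,g_j(x))\le V^*/J .$$
In particular, $\pi^*$ is optimal.

The law of a trajectory and its propensities involve $g_j$ only at the contexts in that trajectory. Condition on the data, the propensities, the seed, $(s_j,\xi_j)$ and the other needles. This fixes the output of the censored run. It leaves $g_j(x)$ uniform for all but at most $KH\le|\mathcal X|/100$ contexts.

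So the censored output has expected $V_j$ at most $0.51V^*/J$. By (8), the real output has expected $V_j$ at most $0.56V^*/J$.

Summing over $j$ and applying Markov's inequality, $V^{\hat\pi}_{\theta^*,R}<\frac34V^*$ with probability at least $1/4$. The same holds for some fixed choice of needles, and $V^*/4\ge\epsilon$. Lemmas 1 and 2 show that this instance is admissible. ∎

## C Proof of Theorem 2

### C.1 Step 1: A Valid Bonus

Define the seminorm
$$\Delta_h(\mathbf x,\mathbf y)=\frac1\gamma\Big(\|\mathbf x-\mathbf y\|_1+\sum_o\max_a\|\hat{\mathbf M}_h(o,a)\mathbf x-\mathbf M^*_h(o,a)\mathbf y\|_1\Big).$$
Let $X^*_h$ be the analogue of $\hat X_h$ for $\theta^*$, and set
$$\Phi_h(u,v)=\Delta_h(\hat X_{h-1}u,X^*_{h-1}v),\qquad f_h(\tau_{h-1})=\min_{v\in[-1,1]^r}\Phi_h(\hat u(\tau_{h-1}),v).$$
Finally, let $F=\min\{1,\sum_hf_h\}$.

**Lemma 4.** Every $\pi$ satisfies $|V^\pi_{\hat\theta,R}-V^\pi_{\theta^*,R}|\le2V^\pi_{\hat\theta,F}$.

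**Proof.** Telescoping gives
$$\mathbb P_{\hat\theta}(\tau_H)-\mathbb P_{\theta^*}(\tau_H)=\sum_h\mathbf m^*(\omega_h)^\top(\hat{\mathbf M}_h-\mathbf M_h^*)\hat\psi(\tau_{h-1}),$$
with the matrices evaluated at $(o_h,a_h)$. For $\mathbf x=\bar{\hat\psi}(\tau_{h-1})$ and any $\mathbf y$,
$$\mathbf m^*(\omega_h)^\top(\hat{\mathbf M}_h-\mathbf M^*_h)\mathbf x=\mathbf m^*(\omega_h)^\top(\hat{\mathbf M}_h\mathbf x-\mathbf M^*_h\mathbf y)+\mathbf m^*(\omega_{h-1})^\top(\mathbf y-\mathbf x).$$
By Assumption 1, the $\pi$-weighted absolute sum of this over $\omega_{h-1}$ is at most $\Delta_h(\mathbf x,\mathbf y)$. Minimizing over $\mathbf y$ bounds it by $f_h(\tau_{h-1})$.

Let $S_h=\sum_{i\le h}f_i$, which depends only on $\tau_{h-1}$. Since $S_H\le1$ implies $S_h\le1$,
$$\sum_{\tau_H:S_H\le1}|\mathbb P^\pi_{\hat\theta}(\tau_H)-\mathbb P^\pi_{\theta^*}(\tau_H)|\le\mathbb E^\pi_{\hat\theta}\sum_h\mathbf 1\{S_h\le1\}f_h\le V^\pi_{\hat\theta,F}.$$
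Also $\mathbb P^\pi_{\hat\theta}(S_H>1)\le V^\pi_{\hat\theta,F}$. Hence $\sum(\mathbb P^\pi_{\hat\theta}-\mathbb P^\pi_{\theta^*})_+\le2V^\pi_{\hat\theta,F}$, and this sum bounds the difference in values. ∎

### C.2 Step 2: The Bonus Is Small Under the Behavior Policy

**Lemma 5.** $\mathbb E^{\pi^b}_{\theta^*}F^2\le320(m+1)HQ_A\mathtt D_{\hat\theta}/(\iota\gamma^2)$.

**Proof.** Let $D_h$ be the squared Hellinger distance between the two models' laws of steps $h,\dots,\min\{h+m,H\}$ under $\pi^b$, given $\tau_{h-1}$. If $\tau_{h-1}$ is impossible under $\hat\theta$, then $f_h=0$ and we put $D_h=0$. Otherwise,
$$f_h\le\Delta_h\big(\bar{\hat\psi}(\tau_{h-1}),\bar\psi^*(\tau_{h-1})\big).$$

Fix the maximizing action for each $o$. Each of the two terms in $\Delta_h$ then has the form $\sum_{q\in\mathcal T}|\mathbb P_{\hat\theta}(q|\tau_{h-1})-\mathbb P_{\theta^*}(q|\tau_{h-1})|$. The continuations in $\mathcal T$ have a common length of at most $m+1$ and are covered by Assumption 2. Their total probability is at most $Q_A$ in either model.

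By Cauchy–Schwarz and data processing, each term is at most $\sqrt{4Q_A}\sqrt{2D_h/\iota}$. Thus $f_h^2\le32Q_AD_h/(\iota\gamma^2)$, and
$$F^2\le\frac{32HQ_A}{\iota\gamma^2}\min\Big\{1,\sum_hD_h\Big\}.$$
Split the sum according to $h$ modulo $m+1$. Within a residue class the windows are disjoint and consecutive. Lemma 7 bounds the mean of each truncated part by $10\mathtt D_{\hat\theta}$. ∎

### C.3 Step 3: A Candidate Approximates the Bonus

Each $\ell_1$ norm in $\Phi_h$ is a sum of absolute values of linear forms on $\mathbb R^{2r}$. Apply Lemma 8 to each of these norms. Apply it again to the outer sum, treating the first term of $\Delta_h$ as a maximum of $|\mathcal A|$ equal terms. This gives $k\times2r$ matrices $W_{h,i,a}$ with
$$\Phi_h(u,v)\le\sum_{i=1}^k\max_a\|W_{h,i,a}(u,v)\|_1\le4\Phi_h(u,v).$$

A feature $\mathbf x$ of either model has $\|\mathbf x\|_1\le Q_A$ and, for that model's own matrices, $\sum_o\max_a\|\mathbf M_h(o,a)\mathbf x\|_1\le Q_A$. So $\Phi_h\le2Q_A/\gamma$ on the standard basis vectors, and the entries of $W_{h,i,a}$ are at most $8Q_A/\gamma$ in absolute value.

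Rounding the entries toward zero to the grid changes the middle expression by at most $1/(HK)$ on $[-1,1]^{2r}$. Hence some $b^*\in\mathcal B$ satisfies
$$F\le b^*\le4F+2/K.\tag{9}$$

### C.4 Completing the Proof

By (3), $\mathtt D_{\hat\theta}=O(\beta_\delta/K)$ with probability at least $1-\delta/3$. For large $c_0$, Lemma 5 and (9) then give $\mathbb E^{\pi^b}_{\theta^*}(b^*)^2\le\zeta/4$.

Given $\mathcal D_1$, the family $\mathcal B$ is fixed. Write $\hat{\mathbb E}$ for the average over $\mathcal D_2$. By Bernstein's inequality and a union bound, with probability at least $1-2\delta/3$, every $b\in\mathcal B$ satisfies
$$\hat{\mathbb E}b^2\le2\,\mathbb E^{\pi^b}_{\theta^*}b^2+\zeta/2,\qquad\mathbb E^{\pi^b}_{\theta^*}b^2\le2\,\hat{\mathbb E}b^2+\zeta .$$
So $b^*\in\hat{\mathcal B}$, and every $b\in\hat{\mathcal B}$ has $\mathbb E^{\pi^b}_{\theta^*}b^2\le3\zeta$.

Let $P(\pi)=2\max_{b\in\hat{\mathcal B}}V^\pi_{\hat\theta,b}$. By Lemma 4 and (9), $|V^\pi_{\hat\theta,R}-V^\pi_{\theta^*,R}|\le P(\pi)$ for every $\pi$. Therefore
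$$V^{\hat\pi}_{\theta^*,R}\ge V^{\hat\pi}_{\hat\theta,R}-P(\hat\pi)\ge V^\pi_{\hat\theta,R}-P(\pi)\ge V^\pi_{\theta^*,R}-2P(\pi).$$

For $b\in\hat{\mathcal B}$, inequality (4), Jensen's inequality and the definition of $C^\pi$ give
$$V^\pi_{\hat\theta,b}\le V^\pi_{\theta^*,b}+\sqrt{8C^\pi\mathtt D_{\hat\theta}}\le\sqrt{3C^\pi\zeta}+\sqrt{8C^\pi\mathtt D_{\hat\theta}}=O\big(\sqrt{C^\pi\zeta}\big).$$
Substituting the value of $\zeta$ proves the theorem. ∎

## D Auxiliary Lemmas

The first lemma is the standard moment bound under limited independence.

**Lemma 6.** Let $t$ be even, and let $Y_i$ be $t$-wise independent with mean zero and $|Y_i|\le a_i$. Then $\Pr\big(|\sum Y_i|>2\sqrt{t\sum a_i^2}\big)\le2^{-t}$.

**Proof.** The $t$-th moment of the sum is the same as under full independence. By convexity, it is at most that of $\sum\pm a_i$ with independent uniform signs. By Khintchine's inequality, this is at most $(t\sum a_i^2)^{t/2}$. Apply Markov's inequality. ∎

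The next lemma is a discrete form of a Hellinger-process estimate (see Jacod and Shiryaev, 2003).

**Lemma 7.** Let $P,P'$ be laws of a finite sequence. Let $d_i$ be the squared Hellinger distance between their conditional laws of the $i$-th term given the past, with $d_i=0$ if the past is $P'$-null. Then $\mathbb E_P\min\{1,\sum_id_i\}\le10\,\mathtt D^2_{\mathtt H}(P,P')$.

**Proof.** Let $Y_i$ be the square root of the likelihood ratio $P'/P$ of the first $i$ terms. Then $\mathbb E_P[Y_i\mid\text{past}]=Y_{i-1}(1-d_i)$, so
$$D:=\mathtt D^2_{\mathtt H}(P,P')=\sum_i\mathbb E_P[Y_{i-1}d_i].$$
Let $E$ be the event that some $Y_i<1/2$. Then $\mathbb E_P[\mathbf 1_{E^c}\sum_id_i]\le2D$.

Splitting $E$ at the first such index gives $P'(E)\le P(E)/4$. Hence $D\ge\frac12(\sqrt{P(E)}-\sqrt{P'(E)})^2\ge P(E)/8$. Adding the two contributions proves the claim. ∎

**Lemma 8 (Jambulapati et al., 2023, Theorem 1.1, with accuracy $1/3$ and rescaled).** For any finite family of seminorms $N_i$ on $\mathbb R^n$, $n\ge2$, there are weights $w_i\ge0$, at most $O(n\log^{3.5}n)$ of them nonzero, such that
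$$\sum_iN_i\le\sum_iw_iN_i\le2\sum_iN_i .$$
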